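# A Sharp Step Size Condition for the NSOR Method on Random Generalised Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NSOR method of Huang and Ma makes one SOR sweep with parameter $\omega$ before each multiplier step of length $\tau$. We study it for the blocks $A=X^TX$ and $B=X^TE$, where $X$ is a large $d\times m$ matrix with i.i.d. centred sub-Gaussian entries and fixed aspect ratio $c<1$. The matrix $E$, the semidefinite block $C$ and the preconditioner $Q$ are deterministic. For $0<\omega<2$ we find a constant $K_\omega$, independent of $c$, such that the method converges linearly with high probability if $\tau(C+K_\omega E^TE)\preceq(2-\varepsilon)Q$ for a fixed $\varepsilon>0$. For $1\le\omega<2$ the constant is $\max\{\coth\theta,\,4/(9\theta^3)\}$ with $\theta=2/\omega-1$, and no smaller constant works for all $c$.

**AMS subject classifications**: 65F10, 60B20, 90C25

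**Key words**: Generalised saddle point problem, successive overrelaxation, random matrix, multi-block ADMM, convergence analysis.

## 1. Introduction

We are concerned with the linear system

$$\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix},\tag{1.1}$$

in which $A\in R^{m\times m}$ is symmetric positive definite and $C\in R^{n\times n}$ is symmetric positive semidefinite. Constrained least squares and incompressible flow are two of its sources [3]. Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular, and let $Q$ be symmetric positive definite. The NSOR method of Huang & Ma [12] is

$$\begin{cases}x^{j+1}=x^j+\omega(D-\omega L)^{-1}(b-Ax^j-By^j),\\ y^{j+1}=y^j+\tau Q^{-1}(B^Tx^{j+1}-Cy^j-q).\end{cases}\tag{1.2}$$

It replaces the solve with $A$ in the GSOR method [2] by a triangular solve. For $C=0$ it is of the Uzawa-SOR type considered by Zhang & Shang [18].

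The exact Uzawa method converges when $0\prec\tau S\prec2Q$, where $S=C+B^TA^{-1}B$. Conditions of a similar kind hold for suitably scaled symmetric inner solvers [5,19]. The skew-symmetric part of an SOR sweep changes the picture. For $C=0$, the bound on $\tau$ in [12, Theorem 3.3] carries the factor $\lambda_{\min}(D^{-1}A)^2$, and for $C\neq0$ that theorem requires $\tau C=Q$.

Some loss is unavoidable, since (1.2) includes the cyclic multi-block alternating direction method of multipliers (ADMM) for quadratic problems with scalar blocks [7]. Chen *et al.* [6] found a $3\times3$ system on which this method diverges. Hong & Luo [11] obtained convergence with a small step that depends on the problem, and Xu & Wang [17] exhibited a class of three-block problems with no common interval of convergent steps. Sun *et al.* [16] proved convergence in expectation for linear systems when the order of the sweep is redrawn at each iteration. They also reported that the cyclic method converged in their simulations with Gaussian data.

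However, these results do not say how much the triangular splitting costs on a typical problem. To make this question precise, note that every system (1.1) can be written with

$$A=X^TX,\qquad B=X^TE,\qquad X\in R^{d\times m},\quad E\in R^{d\times n},\tag{1.3}$$

and then $S\preceq C+E^TE$. We keep $E$, $C$ and $Q$ arbitrary, and draw $X$ with i.i.d. centred sub-Gaussian entries and $m=cd+O(1)$, where $0<c<1$ is fixed. The condition number of $A$ tends to $(1+\sqrt c)^2/(1-\sqrt c)^2$ [1], which can be arbitrarily large. Put

$$\theta=\frac2\omega-1,\qquad K_\omega=\begin{cases}\max\left\{\coth\theta,\ \dfrac4{9\theta^3}\right\},&1\le\omega<2,\\[2mm] \coth1,&0<\omega<1.\end{cases}$$

We prove that (1.2) converges with probability tending to one if $\tau>0$ and

$$\tau\,(C+K_\omega E^TE)\preceq(2-\varepsilon)\,Q\tag{1.4}$$

for a fixed $\varepsilon\in(0,1)$. Thus the sweep costs at most a factor $K_\omega$ in the step size, measured against $C+E^TE$, whatever the value of $c$. For $\omega\ge1$ no smaller constant works for all $c$. Randomness is essential, because the divergent example of [6] satisfies (1.4).

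The proof reduces the eigenvalue problem to an equation $v=ZPv$, where $P$ is a product of random relaxed projections and $Z$ depends on $E$, $C$ and $Q$. In general $Z$ and $P$ do not commute, so the spectrum of the SOR matrix does not decide convergence. Limiting eigenvalue distributions, such as those found in [9] for other random products, would also not exclude a single unstable eigenvalue. We instead determine the possible length of $Pv$ and its angle with $v$ for an approximate solution $v$, and show that $Z$ cannot undo them. These are the coordinates of the Davis-Wielandt shell [8]. The removal of columns from a resolvent goes back to Marchenko & Pastur [13], and the continuity argument is modelled on proofs of local laws [10].

Our notation is as follows. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\rho(\cdot)$ and $\preceq$ denote the spectral norm, the Frobenius norm, the spectral radius and the semidefinite order. We put $\operatorname{tr}=d^{-1}\operatorname{Tr}$, $\langle Y',Y\rangle=\operatorname{tr}(Y'^*Y)$ and $\|Y\|_h=\langle Y,Y\rangle^{1/2}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-r})$ for every $r$. All such bounds below are uniform in the deterministic matrices involved, so polynomially many events may be intersected.

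Section 2 contains the reduction and a scalar inequality. Convergence is proved in Section 3 and sharpness in Section 4. Section 5 concludes.

## 2. The NSOR Method with a Random Gram Matrix

Fix $c\in(0,1)$, $\omega\in(0,2)$ and a sub-Gaussian distribution with mean zero and variance one. The entries of $X$ are independent with this distribution, $d\to\infty$ and $m=cd+O(1)$. The quantities $n$, $E$, $C$, $Q$ and $\tau$ are deterministic and may depend on $d$.

Let $\mathscr H(\omega,\tau)$ be the iteration matrix of (1.2). We allow redundant constraints. The vectors $(0,y)$ with $y\in\ker S=\ker B\cap\ker C$ are fixed by $\mathscr H$, and the subspace on which $y$ is $Q$-orthogonal to $\ker S$ is invariant. We always restrict $\mathscr H$ to this subspace, so $\rho(\mathscr H)<1$ means convergence for every consistent right-hand side. We assume $S\ne0$ and write $\mu$ for the least positive eigenvalue of $Q^{-1}S$. If $B$ has full column rank, nothing is removed.

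Scaling the columns of $X$ preserves $S$ and changes $\mathscr H$ by a similarity. We therefore replace $X$ by the matrix $U=(u_1,\dots,u_m)$ of its normalised columns, which are nonzero w.o.p. Then $D=I$, and $M=\omega^{-1}I-L$ satisfies $M+M^T-A=\theta I$. The eigenpairs of $\mathscr H$ satisfy

$$\big((\lambda-1)M+A\big)x+By=0,\qquad\big((\lambda-1)Q+\tau C\big)y=\tau\lambda B^Tx.\tag{2.1}$$

Forward substitution gives the familiar projection form of an SOR sweep (cf. [4]):

$$P:=I-UM^{-1}U^T=\Pi_m\cdots\Pi_1,\qquad\Pi_j=I-\omega u_ju_j^T,\qquad\|\Pi_j\|\le1.\tag{2.2}$$

For $\kappa>0$ and $|\chi|\le1$ define

$$\Phi(\kappa,\chi)=\sinh\kappa\left(\frac{2\cosh\kappa}{\cosh^2\kappa-|\chi|^2}-\frac1{\cosh\kappa-\operatorname{Re}\chi}\right).$$

For matrices with $\|v\|_h>\|w\|_h>0$, let $\Phi[v,w]$ be the value of $\Phi$ at

$$e^\kappa=\frac{\|v\|_h}{\|w\|_h},\qquad\chi=\frac{\langle v,w\rangle}{\|v\|_h\|w\|_h}.$$

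If $\|v-w\|_h=1$, then

$$n_1+\mathrm in_2:=\langle v-w,v+w\rangle=\frac{\sinh\kappa+\mathrm i\operatorname{Im}\chi}{\cosh\kappa-\operatorname{Re}\chi},\qquad\|v+w\|_h^2=\frac{\cosh\kappa+\operatorname{Re}\chi}{\cosh\kappa-\operatorname{Re}\chi},$$

whence

$$\Phi[v,w]=\frac{n_1(1+n_2^2)}{\|v+w\|_h^2-n_2^2}.\tag{2.3}$$

The next two lemmas bound $\Phi$ from opposite sides.

**Lemma 2.1.** *Assume (1.4). For $\lambda$ outside $\mathscr I=[-1+\varepsilon,1]$, put*

$$Z(\lambda,\tau)=\lambda^{-1}\Big[I+(\lambda-1)\tau E\big((\lambda-1)Q+\tau C+\tau E^TE\big)^{-1}E^T\Big].$$

*(a) If $\lambda\notin\mathscr I$ is an eigenvalue of $\mathscr H(\omega,\tau)$, then $I-Z(\lambda,\tau)P$ is singular.*

*(b) For $0\le s\le1$ and $\lambda$ in a compact set disjoint from $\mathscr I$, the matrix $Z=Z(\lambda,s\tau)$ is bounded and Lipschitz in $(\lambda,s)$, and $(I-Z)^{-1}$ is bounded. The constants depend only on the set and on $\varepsilon$.*

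*(c) If $|\lambda|=1$, $\lambda\ne1$, $Z=Z(\lambda,\tau)$ and $\|Zw\|_h>\|w\|_h$, then $\Phi[Zw,w]\ge K':=2K_\omega/(2-\varepsilon)$.*

*Proof.* Since $K_\omega\ge1$, the spectra of $\tau Q^{-1}C$ and $\tau Q^{-1}(C+E^TE)$ lie in $[0,2-\varepsilon]$, and $\tau\|EQ^{-1/2}\|^2\le2$. Hence $Z$ is well defined, bounded and Lipschitz.

For an eigenvector $(x,y)$ put $v=Ux+Ey$. The first equation of (2.1) gives $Pv=\lambda Ux+Ey$, and the second becomes

$$\big((\lambda-1)Q+\tau C+\tau E^TE\big)y=\tau E^TPv.$$

As $\lambda v=Pv+(\lambda-1)Ey$, we obtain $v=ZPv$. If $v=0$, then $y=0$ and $Ux=0$, so $x=0$. This proves (a).

For any $w$, put $y=\tau((\lambda-1)Q+\tau C+\tau E^TE)^{-1}E^Tw$ and $g=(w-Ey)/\lambda$. Then

$$w=\lambda g+Ey,\qquad v:=Zw=g+Ey,\qquad\big((\lambda-1)Q+\tau C\big)y=\tau\lambda E^Tg.\tag{2.4}$$

Thus $\|w\|_h=O(\|g\|_h)$ and $v-w=(1-\lambda)g$, which completes (b).

For (c), write $(1+\lambda)/(1-\lambda)=\mathrm i\nu$ with $\nu$ real, and scale so that $\|v-w\|_h=1$. By (1.4), $\widehat Q=2Q/\tau-C\succeq K'E^TE$. From (2.4),

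$$v+w=\mathrm i\nu(v-w)+2Ey,\qquad E^T(v-w)=\frac2{1+\nu^2}(\widehat Q-\mathrm i\nu C)y.$$

It follows that

$$n_1=\frac{4\langle y,\widehat Qy\rangle}{1+\nu^2},\qquad n_2=\nu\left(1+\frac{4\langle y,Cy\rangle}{1+\nu^2}\right).$$

In particular $|n_2|\ge|\nu|$. Therefore

$$\|v+w\|_h^2-n_2^2=\min_{t\in R}\|v+w-\mathrm it(v-w)\|_h^2\le4\|Ey\|_h^2\le\frac{n_1(1+n_2^2)}{K'},$$

and (2.3) gives (c). □

**Lemma 2.2.** *Let $k>0$ and $\sigma,\beta\in R$, and put*

$$\chi=e^{-\mathrm i\beta}\left(\cosh\sigma-(k-\mathrm i\beta)\frac{\sinh\sigma}\sigma\right),\tag{2.5}$$

*with the limiting value at $\sigma=0$. If $|\chi|\le1$, then $\Phi(\theta k,\chi)\le K_\omega$.*

*Proof.* We may take $\sigma,\beta\ge0$. Write $\kappa=\theta k$, $\mathsf C=\cosh\kappa$, $\mathsf S=\sinh\kappa$, $\varrho=|\chi|$ and $K=K_\omega$. For fixed $\varrho$, the function $\Phi$ decreases as $\operatorname{Re}\chi$ increases. In particular,

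$$\Phi(\kappa,\chi)\le\Phi(\kappa,-\varrho)=\frac{\mathsf S}{\mathsf C-\varrho}\le\coth\frac\kappa2.\tag{2.6}$$

*Step 1: reduction to $\sigma=0$.* Put $\gamma=\sigma/\sinh\sigma$, $h=\sigma\coth\sigma$ and $p=\cosh\sigma-k/\gamma$, so that $k=h-\gamma p$. Write $p=\varrho\cos\phi$ and $\beta=\gamma\varrho\sin\phi$ with $0\le\phi\le\pi$. Then

$$\chi=\varrho e^{\mathrm i\vartheta},\qquad\vartheta=\phi-\gamma\varrho\sin\phi\in[0,\pi].$$

We vary $\sigma>0$, keeping $k$ and $\varrho$ fixed. Let $s=(1/\gamma)'=(h-1)\sigma^{-2}\sinh\sigma>0$. Since $h^2=\sigma^2+\gamma^2\le\sigma^2+1$, we have $\sinh\sigma\ge(h+1)s$, and so

$$p'=\sinh\sigma-ks\ge(1+\gamma p)s>0.$$

As long as $|p|<\varrho$, this yields

$$\varrho\sin\phi\;\vartheta'=-(1-\gamma p)p'+\gamma^2(\varrho^2-p^2)s\le(\gamma^2\varrho^2-1)s\le0.$$

Decreasing $\sigma$ therefore does not decrease $\Phi$. We continue until $\sigma=0$ or $p=-\varrho$.

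In the latter case $\chi=-\varrho$ and $k=h+\gamma\varrho\ge1+\varrho$, because $h\ge1$ and $h+\gamma=\sigma\coth(\sigma/2)\ge2$. If $k\ge2$, then (2.6) gives $\Phi\le\coth\theta\le K$. If $k<2$, increasing $\varrho$ to $k-1$ increases $\Phi$ and leads to the point $\sigma=\beta=0$. It remains to treat

$$0<k\le2,\qquad p=1-k,\qquad\chi=e^{-\mathrm i\beta}(p+\mathrm i\beta),\qquad0\le\beta^2\le1-p^2.$$

*Step 2: reduction to two endpoints.* By (2.6) we may assume $K<\coth(\kappa/2)$. Then $\xi:=K\mathsf S<2\mathsf C$. Define

$$\Theta(\chi)=2\mathsf C(\mathsf C^2-|\chi|^2)-(2\mathsf C-\xi)^2(\mathsf C-\operatorname{Re}\chi)-\xi\mathsf S^2.$$

The Cauchy-Schwarz inequality gives

$$\left(\frac1{\mathsf C-\operatorname{Re}\chi}+\frac K{\mathsf S}\right)\Big((2\mathsf C-\xi)^2(\mathsf C-\operatorname{Re}\chi)+\xi\mathsf S^2\Big)\ge4\mathsf C^2,$$

so $\Theta\ge0$ implies $\Phi\le K$. For $|\chi|=1$ the two inequalities are equivalent, since then

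$$\Theta=(2\mathsf C-\xi)(\mathsf C-\operatorname{Re}\chi)\,\mathsf S\,(K-\Phi).$$

Now $|\chi|^2=p^2+\beta^2$. The derivative of $\operatorname{Re}\chi$ with respect to $\beta^2$ is $(k\beta^{-1}\sin\beta+\cos\beta)/2$, which decreases for $0\le\beta\le1$. Hence $\Theta$ is concave in $\beta^2$, and only $\beta=0$ and $\beta^2=1-p^2$ need be checked. In Steps 3 and 4 we assume $\theta\le1$.

*Step 3: the endpoint $\beta=0$.* Here

$$\Theta(p)=\xi^2(\mathsf C+p)-\xi\mathsf S^2-2\mathsf C(\mathsf C-p-\xi)^2.$$

This is concave in $\xi$ and equals $2\mathsf C(1-p^2)\ge0$ at $\xi=2\mathsf C$. It suffices to check $\xi_0=\mathsf S\coth\theta$, where its value is

$$\xi_0^2\left(p+\frac{\cosh\theta p}{\cosh\theta}\right)-2\mathsf C\left(p-\frac{\sinh\theta p}{\sinh\theta}\right)^2.$$

The first bracket is at least $(1+p)^2/2$, because $\cosh(\theta p)/(1+p^2)$ is even and decreases on $[0,1]$. The power series of $\sinh$ and the bound $1-p^{2j}\le j(1-p^2)$ show that the second bracket has modulus at most

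$$\tfrac12(1-p^2)(\theta\coth\theta-1)\le\tfrac16(1-p^2).$$

Since $\xi_0\ge k=1-p$ and $\mathsf C<4$, the value is at least $(\frac12-\frac29)(1-p^2)^2\ge0$.

*Step 4: the endpoint $\beta^2=1-p^2$.* Put $r=k/2$ and $t=\tanh\theta r$. Our assumption $Kt<1$ implies $r<1$. Now $\chi=e^{\mathrm i\vartheta(k)}$, where

$$\frac{\vartheta(k)}2=\arcsin\sqrt r-\sqrt{r(1-r)},\qquad\Phi=\frac{t^3+T/t}{t^2+T},\qquad T=\tan^2\frac{\vartheta(k)}2.\tag{2.7}$$

We must show that $T\le T_\theta:=t^3(K-t)/(1-Kt)$.

Let $\theta_0=0.627\ldots$ solve $\theta^3\coth\theta=4/9$, and note that $\theta_0^2<2/5$. On $[\theta_0,1]$ we have $T_\theta=\tanh^3(\theta r)/\tanh(\theta(1-r))$. This increases with $\theta$, since $\theta\,\partial_\theta\log T_\theta\ge6/\sinh2-1>0$. For $\theta\le\theta_0$,

$$T_\theta=\frac49\left(\frac t\theta\right)^3\frac{1-t/K}{1-Kt}.$$

This decreases as $\theta$ increases to $\theta_0$, because $t/\theta$ and $Kt$ decrease while $t/K$ increases. In both cases $T_\theta\ge T_{\theta_0}$.

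Put $g(r)=\tanh(\theta_0r)/(\theta_0r)$. The inequality $x/\sinh x\ge1-x^2/6$ gives $(\log g)'\ge-2\theta_0^2r/3$. Therefore

$$T_{\theta_0}=\frac{4r^3}{9(1-r)}\,\frac{g(r)^3g(1)}{g(1-r)}\ge\frac{4r^3}{9(1-r)}\,e^{-4r(1+r)/15}.$$

On the other hand, $\zeta:=(\beta/2)\cot(\beta/2)\le1-r(1-r)/3$. The subtraction formula for the tangent gives

$$\sqrt T=\sqrt{\frac r{1-r}}\;\frac{\zeta-1+r}{\zeta+r}\le\frac23\sqrt{\frac{r^3}{1-r}}\;\frac1{1+u},\qquad u=\frac{r(1+2r)}{6+3r}.$$

Finally, for $0\le r\le1$,

$$\log(1+u)\ge\frac{2u}{2+u}=\frac{2r(1+2r)}{12+7r+2r^2}\ge\frac2{15}r(1+r).$$

Thus $T\le T_{\theta_0}$, as required.

*Step 5: the case $\theta>1$.* Here $K=\coth1$ and $k<\kappa<2$. Steps 3 and 4, with $(1,\kappa)$ in place of $(\theta,k)$, concern the same function $\Theta$. They give $\Theta(1-\kappa)\ge0$ and $\Theta(e^{\mathrm i\vartheta(\kappa)})\ge0$. On the unit circle $\Theta$ increases with $\operatorname{Re}\chi$, and $\vartheta(k)\le\vartheta(\kappa)$. Hence $\Theta(e^{\mathrm i\vartheta(k)})\ge0$ and $\Theta(1)\ge0$. Concavity of $\Theta$ on the real line then gives $\Theta(1-k)\ge0$. □

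## 3. Convergence Analysis

We use two results about independent entries with our fixed distribution.

**(HW)** The Hanson-Wright inequality [15]. For a vector $\xi$ of such entries, a real matrix $Y$ and $t>0$,

$$\Pr\big(|\xi^TY\xi-\operatorname{Tr}Y|>t\big)\le2\exp\big(-c_0\min\{t^2/\|Y\|_F^2,\ t/\|Y\|\}\big),$$

where $c_0>0$ depends only on the distribution. Complex $Y$ are handled through their real and imaginary parts.

**(RV)** The least singular value bound [14]. For every $c'<1$ there is $c_1>0$ such that a $d\times m$ matrix of such entries with $m\le c'd$ has least singular value at least $c_1\sqrt d$, except with probability exponentially small in $d$.

Put $\delta=d^{-1/7}$, and divide $\{1,\dots,m\}$ into consecutive blocks $J$ with lengths $\ell$ between $d^{1/3}$ and $3d^{1/3}$. Let $W$ consist of the columns $u_j$, $j\in J$, and let $M_J$ be the corresponding diagonal block of $M$. If $Y,Y'$ are $d\times d$ matrices independent of $W$, then w.o.p.

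$$\|W^TYW-(\operatorname{tr}Y)I\|\le\delta\|Y\|_h,\qquad\|M_J-\omega^{-1}I\|\le\delta,\tag{3.1}$$

$$\big|\ell^{-1}\operatorname{Tr}(W^TYY'^*W)-\langle Y',Y\rangle\big|\le\delta\|Y\|_h\|Y'\|_h.\tag{3.2}$$

Indeed, by (HW) the columns of $X$ have squared lengths $d(1+O(d^{-1/2}\log^2d))$. Applied to one or two columns, (HW) bounds each entry of the first difference in (3.1) by $O(d^{-1/2}\log^2d)\|Y\|_h$. Multiplying by $\ell$ proves the first estimate, and the entrywise bounds for $Y=I$ prove the second. For (3.2), apply (HW) to $I_\ell\otimes YY'^*/(\ell d)$, whose Frobenius norm is at most $\ell^{-1/2}\|Y\|_h\|Y'\|_h$. The error from normalising the columns is controlled by the cases $Y=Y'$ and the Cauchy-Schwarz inequality.

For a deterministic complex $d\times d$ matrix $Z$, introduce

$$R=(I-ZP)^{-1},\qquad\psi=\operatorname{tr}R-1,\qquad a=(\omega^{-1}+\psi)^{-1}.$$

Let $R^J,\psi^J,a^J$ be the same quantities with the factors $\Pi_j$, $j\in J$, omitted from $P$. Let $\Lambda(Z)$ be the largest of $\|R\|_h$, $|a|$ and all the $\|R^J\|_h$, $|a^J|$, with $\Lambda(Z)=\infty$ if one of them is undefined. Then $\Lambda(0)\le2$. Since $\|R\|\le\sqrt d\,\|R\|_h$, the resolvent identity shows that for fixed $N$ and large $d$,

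$$\Lambda(Z)\le N,\quad\|Z'-Z\|\le1/d\quad\Longrightarrow\quad\Lambda(Z')\le2N,\quad\|R'-R\|_h+|a'-a|=O(d^{-1/2}).\tag{3.3}$$

Here primes refer to $Z'$. With every complex number $a$ we associate

$$k=\tfrac12c|a|^2,\qquad\sigma=c\operatorname{Re}a-\theta k,\qquad\beta=c\operatorname{Im}a,\tag{3.4}$$

and the number $\chi=\chi(a)$ given by (2.5).

**Lemma 3.1.** *Fix $N$, and let $Z,Z'$ be deterministic with norms at most $N$. W.o.p., if $\Lambda(Z),\Lambda(Z')\le N$, then $\|R-R^J\|_h+|a-a^J|=O(\delta)$ for all $J$, and*

$$\operatorname{tr}(RZ)=\psi e^{ca}+O(\delta),\tag{3.5}$$

$$\langle PR',PR\rangle=e^{-c\theta\overline{a'}a}\langle R',R\rangle+O(\delta),\tag{3.6}$$

$$\langle R,PR\rangle=e^{-\theta k}\chi(a)\|R\|_h^2+O(\delta).\tag{3.7}$$

*The implied constants may depend on $N$, but not on $Z$ or $Z'$.*

*Proof.* Put $G_j=\Pi_j\cdots\Pi_1R$ and $F_j=RZ\Pi_m\cdots\Pi_{j+1}$, and consider

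$$f_j=\operatorname{tr}F_j,\qquad V_j=\langle G_j',G_j\rangle,\qquad g_j=\langle R,G_j\rangle.$$

Fix a block $J=\{j+1,\dots,j+\ell\}$. Write $P=P_>P_JP_<$, where $P_J=I-WM_J^{-1}W^T$ is the product of the factors in $J$. The matrices

$$G=P_<R^J,\qquad F=R^JZP_>,\qquad\Psi=P_<F$$

are independent of $W$ and bounded in $\|\cdot\|_h$, and $\operatorname{tr}\Psi=\psi^J$. By (3.1),

$$\Gamma:=(M_J+W^T\Psi W)^{-1}=a^JI+O(\delta)$$

in the spectral norm. The Woodbury formula gives

$$R=R^J-FWH,\qquad H=\Gamma W^TG.\tag{3.8}$$

By (3.2), the matrices $FW$, $W^TR^J$ and $H$ have Frobenius norms $O(\sqrt\ell)$. Hence $\|R-R^J\|_h=O(\ell/\sqrt d)=O(\delta)$, which proves the first assertion. It also shows that $G-G_j$ and $F-F_{j+\ell}$ are $O(\delta)$ in $\|\cdot\|_h$.

From (3.8), $W^TG_j=M_JH$ and $F_{j+\ell}W=FW\Gamma M_J$. Therefore

$$G_{j+\ell}-G_j=-WH,\qquad F_{j+\ell}-F_j=FW\Gamma W^T.$$

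Moreover, $M_J+M_J^T-W^TW=\theta I$ implies $P_J^TP_J=I-\theta WM_J^{-T}M_J^{-1}W^T$. Using (3.1) and (3.2), we obtain

$$\begin{aligned}
f_{j+\ell}-f_j&=\frac1d\operatorname{Tr}(\Gamma W^TFW)=\frac\ell d\big(af_j+O(\delta)\big),\\
V_{j+\ell}-V_j&=-\frac\theta d\operatorname{Tr}(H'^*H)=\frac\ell d\big(-\theta\overline{a'}aV_j+O(\delta)\big),\\
g_{j+\ell}-g_j&=-\frac1d\operatorname{Tr}\big((W^TR^J-W^TFWH)^*H\big)=\frac\ell d\big(-ag_j+|a|^2\bar f_j\|G_j\|_h^2+O(\delta)\big).
\end{aligned}$$

These are perturbed Euler steps in the time $t=j/d$, with bounded coefficients and $f_0=\psi$. The discrete Gronwall inequality gives

$$f_j=\psi e^{at}+O(\delta),\qquad V_j=V_0e^{-\theta\overline{a'}at}+O(\delta)$$

at the ends of the blocks. Taking $j=m$ proves (3.5) and (3.6). The third equation, with $Z'=Z$, then gives

$$g_m=e^{-ca}\left(1+|a|^2\bar\psi\int_0^ce^{2\sigma t/c}\,dt\right)\|R\|_h^2+O(\delta).$$

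Since $ca=\theta k+\sigma+\mathrm i\beta$ and $c|a|^2\bar\psi=\sigma+\mathrm i\beta-k$, this is (3.7). □

**Corollary 3.1.** *Let $\|Z\|\le N_0$, where $N_0\ge1$. There is $a_1$, depending only on $N_0$, $c$ and $\omega$, with the following property for each fixed $N\ge a_1+1$. W.o.p., if $N<\Lambda(Z)\le2N$, then $|a|\le a_1$, and $v=R/\|R\|_h$ and $w=Pv$ satisfy*

$$\|v-Zw\|_h\le\frac2N,\qquad\|w\|_h=e^{-\theta k}+o(1),\qquad\langle v,w\rangle=e^{-\theta k}\chi(a)+o(1).\tag{3.9}$$

*Proof.* By (3.6) and $R=I+ZPR$,

$$\|PR\|_h\le e^{-\theta k}(1+N_0\|PR\|_h)+o(1).$$

If $N_0e^{-\theta k}\le1/6$, this gives $|\psi|\le N_0\|PR\|_h\le1/4$, and hence $|a|\le4$. Otherwise $\theta k<\log(6N_0)$. In either case $|a|\le a_1$ for a suitable $a_1$. The first assertion of Lemma 3.1 now forces $\|R\|_h\ge N/2$. Then (3.9) follows from $R-ZPR=I$, (3.6) and (3.7). □

We can now prove the main result.

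**Theorem 3.1.** *Fix $c\in(0,1)$, $\omega\in(0,2)$ and $\varepsilon\in(0,1)$. Let $X\in R^{d\times m}$, $m=cd+O(1)$, have independent entries with a fixed sub-Gaussian distribution of mean zero and variance one. There is $\eta>0$, depending only on $c,\omega,\varepsilon$ and the distribution, with the following property. For any deterministic $E$, $C\succeq0$, $Q\succ0$ and $\tau>0$ satisfying (1.4), the NSOR method for (1.1) and (1.3) has*

$$\rho\big(\mathscr H(\omega,\tau)\big)\le1-\eta\,\tau\mu<1$$

*with overwhelming probability.*

*Proof.* We examine $\mathscr H(\omega,s\tau)$ for all $0<s\le1$. Condition (1.4) holds for each of these step sizes.

*Step 1: eigenvalues near 1.* For real unit vectors $x,x'$, the sum $d^{-1}\sum_{i>j}x_ix_j'(X^TX)_{ij}$ is a quadratic form in the entries of $X$. Its matrix is $I_d\otimes Y/d$, with $\operatorname{Tr}Y=0$ and $\|Y\|_F\le1$. By (HW), it exceeds $t\ge1$ in modulus with probability at most $2e^{-c_0dt}$. A union bound over two $1/4$-nets of at most $9^m$ points shows that $\|L\|=O(1)$ w.o.p. Together with (RV), this bounds $\widetilde M=A^{-1/2}MA^{-1/2}$.

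Hence there is a constant $\eta_0\in(0,1/2]$ such that, w.o.p.,

$$\big\|\lambda(I+(\lambda-1)\widetilde M)^{-1}-I\big\|\le\tfrac12\qquad\text{for }|\lambda-1|\le\eta_0.$$

If such a $\lambda$ is an eigenvalue, then $y\ne0$ in (2.1). Eliminating $x$ gives

$$(1-\lambda)\,y^*Qy=s\tau(1+\xi)\,y^*Sy,\qquad|\xi|\le\tfrac12.$$

Thus $|1-\lambda|\ge s\tau\mu/2$ and $|\arg(1-\lambda)|\le\pi/6$. Consequently $|\lambda|^2\le1-|1-\lambda|$, and

$$|\lambda|\le1-s\tau\mu/4.\tag{3.10}$$

*Step 2: a forbidden interval for $\Lambda$.* Let $\mathscr C$ be the arc $\{|\lambda|=1,\ |\lambda-1|\ge\eta_0/2\}$, and put

$$\mathscr Z_0=\{Z(\lambda,s\tau):\lambda\in\mathscr C,\ 0\le s\le1\}\cup\{-rI:0\le r\le1\}.$$

By Lemma 2.1 there is $N_0$ such that every $Z_0\in\mathscr Z_0$ satisfies $\|Z_0\|\le N_0-1$ and $\|(I-Z_0)^{-1}\|\le N_0$. Also $\Phi[Z_0w,w]\ge K'$ whenever $\|Z_0w\|_h>\|w\|_h$.

We claim that for a sufficiently large constant $N$, each deterministic $Z$ within $1/N$ of some $Z_0\in\mathscr Z_0$ satisfies $\Lambda(Z)\notin(N,2N]$ w.o.p.

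Suppose that $N<\Lambda(Z)\le2N$, and take $v,w$ from Corollary 3.1. Then $\|v-Z_0w\|_h\le3/N$. Since $|a|\le a_1$, the norm $\|w\|_h$ has a positive lower bound independent of $N$. For large $N$ the same is true of

$$\|v-w\|_h\ge\|w\|_h/N_0-3/N.$$

As $e^{-\theta k}$ and $\chi(a)$ tend to 1 when $a\to0$, (3.9) implies $|a|\ge a_2$, where $a_2>0$ is independent of $N$. In particular, $\|Z_0w\|_h>\|w\|_h$ for large $N$.

The Cauchy-Schwarz inequality and (3.9) give $|\chi(a)|\le1+o(1)$. By compactness of $\{a_2\le|a|\le a_1\}$ and Lemma 2.2,

$$K'\le\Phi[Z_0w,w]=\Phi[v,w]+O(1/N)\le K_\omega+O(1/N)+o(1).$$

The constant in $O(1/N)$ does not depend on $N$. Since $K'>K_\omega$, this is impossible when first $N$ and then $d$ are large. The claim follows.

*Step 3: eigenvalues near the rest of the unit circle.* Choose a constant $\eta_1\in(0,\eta_0/2]$ so small that all matrices

$$Z(r\lambda,s\tau),\qquad\lambda\in\mathscr C,\quad1-\eta_1\le r\le1,\quad0\le s\le1,$$

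are defined and lie within $1/N$ of $\mathscr Z_0$. Together with $\mathscr Z_0$ they form a connected family, because $Z(-1,0)=-I$. By Lemma 2.1(b), this family has a $1/d$-net of polynomial size in which every point is joined to $0$ by steps of length at most $1/d$.

W.o.p. the claim of Step 2 holds at all points of the net. Starting from $\Lambda(0)\le N$ and using (3.3) at each step, we obtain $\Lambda\le N$ on the net, and then $\Lambda\le2N$ on the whole family. By Lemma 2.1(a), no $\mathscr H(\omega,s\tau)$ has an eigenvalue with

$$1-\eta_1\le|\lambda|\le1,\qquad|\lambda-1|\ge\eta_0.$$

*Step 4: continuation in $s$.* As $s\to0$, each eigenvalue tends to 1 or to an eigenvalue of $I-M^{-1}A$. The latter lie inside the unit circle, since SOR converges for positive definite $A$. By (3.10), all eigenvalues are therefore inside the circle for small $s$. By Steps 1 and 3, none reaches it for $0<s\le1$.

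At $s=1$ the same steps give $\rho\le\max\{1-\eta_1,\,1-\tau\mu/4\}$. Since $\tau\mu\le2$, the theorem holds with $\eta=\eta_1/2$. □

**Corollary 3.2.** *Let $X$ be as in Theorem 3.1. Let $X_2$ consist of its last $n$ rows and $X_1$ of the others. Apply the cyclic ADMM with scalar blocks, unit penalty and a fixed multiplier step $\tau$ to the feasible problem*

$$\min\ \tfrac12\|X_1x-f\|^2\quad\text{subject to}\quad X_2x=q.$$

*If $0<\tau<2\tanh1=1.523\ldots$, then w.o.p. the method converges linearly from every starting point. If also $n\le c'm$ for a fixed $c'<1$, its convergence factor is bounded away from 1 independently of the dimensions.*

*Proof.* The method is (1.2) with $\omega=1$, $E=(0,I_n)^T$, $C=0$ and $Q=I$, so Theorem 3.1 applies. If $n\le c'm$, then $\mu\ge\lambda_{\min}(X_2X_2^T)/\|X\|^2$. This is bounded below w.o.p. by (RV) and the bound on $\|L\|$ above. □

In particular, the corollary covers the unmodified method, $\tau=1$.

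## 4. Sharpness of the Condition

In this section the entries of $X$ are standard Gaussian.

**Example 4.1.** Take $E=Q=I_d$ and $C=0$. After the redundant constraints are removed, $y$ lies in the range of $X$. The block $B$ is then square and nonsingular, and $Q$ is exactly the Schur complement. Condition (1.4) reads $\tau\le(2-\varepsilon)/K_\omega$.

For $|z|>1$, write $\Phi_0(z)=\Phi(\log|z|,\bar z/|z|)$. By (2.3),

$$\Phi_0(z)=\frac{1+n_2^2}{n_1},\qquad n_1+\mathrm in_2=\frac{z+1}{z-1}.$$

**Lemma 4.1.** *In Example 4.1, if $\det(I-zP)=0$ for some $|z|>1$ with $\tau\Phi_0(z)>2$, then $\rho(\mathscr H(\omega,\tau))>1$.*

*Proof.* By (2.2), $1-1/z$ is an eigenvalue of $M^{-1}A$. Taking its eigenvector $x$ and $y=\tau\lambda Ux/(\lambda-1)$ in (2.1), we see that both roots of

$$(\lambda-1)^2+(1-1/z)\big((1+\tau)\lambda-1\big)=0$$

are eigenvalues of $\mathscr H$. With $w=(1+\lambda)/(1-\lambda)$ the equation becomes

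$$(\tau w-1)^2=\xi:=1+\tau^2-2\tau(n_1+\mathrm in_2).$$

It has a root with $\operatorname{Re}w<0$ exactly when $\operatorname{Re}\xi>1-(\operatorname{Im}\xi)^2/4$, that is, when $\tau(1+n_2^2)>2n_1$. This root is not $-1$, because $n_1>0$. It therefore corresponds to an eigenvalue with $|\lambda|>1$. □

To locate zeros of $\det(I-zP)$, we now regard $a$ as a free complex variable, and write $\hat a$ for the random quantity of Section 3. Keeping (3.4), put

$$\psi(a)=\frac1a-\frac1\omega,\qquad z(a)=\frac{\psi\,e^{ca}}{1+\psi},\qquad\Delta(a)=\sigma\coth\sigma+\theta\sigma-c-\tfrac12(1-\theta^2)k.$$

Substitution of $\beta^2=2ck-(\sigma+\theta k)^2$ gives

$$\begin{gathered}1-|\chi|^2=2k\Delta\,\frac{\sinh^2\sigma}{\sigma^2},\\ 2k|1+\psi|^2=\sigma\coth\sigma+\sigma-\Delta,\qquad2k|\psi|^2=\sigma\coth\sigma-\sigma-\Delta.\end{gathered}\tag{4.1}$$

In particular, $\Delta=0$ implies $|z(a)|=e^{\theta k}$. For $0<a\le\omega$ we have $0<\sigma<a$ and

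$$0\le\frac\psi{1+\psi}\le\frac{2-a}{2+a}\le e^{-a}<e^{-\sigma},$$

so (4.1) gives $\Delta>0$. Also $\Delta(0)=1-c>0$.

Take the component of $\{\Delta>0\}$ containing $[0,\omega]$, and remove $0$ and the finitely many poles and critical points of $z(a)$. Call the resulting domain $\Omega$. It contains $\omega$, which is a simple zero of $z(a)$.

**Lemma 4.2.** *Let $\mathscr K\subset\Omega$ be compact. W.o.p., uniformly for $a\in\mathscr K$, the matrix $Z=z(a)I$ satisfies $\Lambda(Z)=O(1)$ and $\hat a=a+O(\delta)$.*

*Proof.* Enlarge $\mathscr K$ to a connected finite union of closed discs in $\Omega$ that contains $\omega$. Choose $r>0$ so that its closed $2r$-neighbourhood lies in $\Omega$, and so that $|z(a')-z(a)|\ge c_2|a'-a|$ for some $c_2>0$ whenever $a\in\mathscr K$ and $|a'-a|\le2r$. By (4.1), $|\chi|\le1-c_3$ on this neighbourhood for some $c_3>0$.

We proceed along a net of mesh $d^{-2}$, starting from $a=\omega$, where $Z=0$ and $\hat a=a$. Suppose that $\Lambda\le N$ and $|\hat a-a|\le r$ at one point. At the next point, (3.3) gives $\Lambda\le2N$ and $|\hat a-a|\le2r$. Then (3.5) gives $z(\hat a)=z(a)+O(\delta)$, so $\hat a=a+O(\delta)$.

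If $\Lambda>N$ at that point, (3.9) shows that $v$ is within $2/N$ of a scalar multiple of $w$. Hence $|\chi(\hat a)|\ge1-2/N-o(1)$, which is impossible for $N>4/c_3$. This completes the induction, and (3.3) covers the points outside the net. □

**Lemma 4.3.** *Let $a_*$ lie on the boundary of an open disc contained in $\Omega$. Suppose that $\Delta(a_*)=0$, $\sigma(a_*)\ne0$ and $z(a_*)\notin R$. Then each fixed neighbourhood $\mathscr V$ of $z(a_*)$ contains a zero of $\det(I-zP)$ with probability tending to one.*

*Proof.* Let $a_0$ be the centre of the disc, and put $a(t)=a_0+t(a_*-a_0)$. Shrink the disc, keeping $a_*$ on its boundary, so that for $|t|\le3$ we have $a(t)\ne0$ and $z(a(t))\in\mathscr V\setminus R$.

We apply the preceding results to $\widetilde P=\Pi_{m-1}\cdots\Pi_1$. Put

$$R(z)=(I-z\widetilde P)^{-1},\qquad Y(z)=\tfrac12\big(R(z)+R(z)^T\big)+(\omega^{-1}-1)I.$$

The symmetric matrix $T(z)=\omega\det(I-z\widetilde P)Y(z)$ is polynomial in $z$ and independent of $u_m$. The determinant formula for a rank-one update gives $\det(I-zP)=u_m^TT(z)u_m$. On the event $\mathscr E$ that this determinant has no zero in $\mathscr V$, the function

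$$F(t)=\frac{T(z)}{u_m^TT(z)u_m},\qquad z=z(a(t)),$$

is holomorphic for $|t|\le3$.

We first bound $F$ by a power of $d$. The real or the imaginary part of a complex symmetric matrix $T\neq0$ has an eigenvalue of modulus at least $\|T\|_h/\sqrt2$. Let $\xi$ be a standard Gaussian vector. Diagonalising that part and conditioning on the other coordinates of $\xi$ gives

$$\Pr(|\xi^TT\xi|\le s\|T\|_h)=O(\sqrt s).$$

Since $u_m$ is distributed as $\xi/\|\xi\|$, the Cauchy-Schwarz inequality yields $\mathbb E\,[1_{\mathscr E}\|F(t)\|_h^{1/8}]=O(d^{1/8})$, uniformly in $t$. On $\mathscr E$ the function $\|F\|_h^{1/8}$ is subharmonic. The mean value inequality and Markov's inequality therefore give

$$\sup_{|t|\le2}\|F(t)\|_h\le d^2\quad\text{on }\mathscr E,\tag{4.2}$$

outside an event of probability $O(d^{-1/8})$.

Next fix $r<1$ and let $|t|\le r$. Write $a=a(t)$ and $a'=\overline{a(\bar t)}$, and let $z,z',\psi,\psi'$ be the corresponding values of $z(\cdot)$ and $\psi(\cdot)$. All of these are holomorphic in $t$. The following estimates hold w.o.p., first on a net and then, by (3.3), uniformly in $t$.

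By Lemma 4.2 and (HW), $u_m^TY(z)u_m=1/a+O(\delta)$. The resolvent identity gives

$$\operatorname{tr}\big(R(z')R(z)\big)=\frac{z(1+\psi)-z'(1+\psi')}{z-z'}+O(\delta).$$

Expanding $\operatorname{tr}(Y(z')Y(z))$, we obtain

$$\langle F(\bar t),F(t)\rangle=\frac{aa'}2\operatorname{tr}\big(R(z')^TR(z)\big)+h(t)+O(\delta),$$

where

$$h(t)=aa'\left[\frac{z(1+\psi)-z'(1+\psi')}{2(z-z')}+(\omega^{-1}-1)(\omega^{-1}+1+\psi+\psi')\right].$$

The function $h$ is holomorphic for $|t|\le3$, since $z$ and $z'$ lie in opposite half-planes. From (3.6) and $z\widetilde PR(z)=R(z)-I$, we also have

$$\big(1-zz'e^{-c\theta aa'}\big)\operatorname{tr}\big(R(z')^TR(z)\big)=1+\psi+\psi'+O(\delta).$$

On $\mathscr E$, consider the holomorphic function

$$\Xi(t)=\big(1-zz'e^{-c\theta aa'}\big)\big(\langle F(\bar t),F(t)\rangle-h(t)\big)-\frac{aa'}2(1+\psi+\psi').$$

Outside an event of probability $o(1)$, it is $O(d^{-1/7})$ for $|t|\le r$, and by (4.2) it is $O(d^4)$ for $|t|\le2$. The exponents do not depend on $r$. If $r$ is fixed close enough to 1, Hadamard's three circles theorem gives $\Xi(1)=o(1)$.

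But at $t=1$ we have $a'=\bar a_*$ and $|z|^2=e^{c\theta|a_*|^2}$. The first term of $\Xi(1)$ vanishes, and (4.1) gives $\Xi(1)=-\sigma(a_*)/c\ne0$. Hence $\Pr(\mathscr E)\to0$. □

**Theorem 4.1.** *Let $1\le\omega<2$ and $\tau>2/K_\omega$. There is $c\in(0,1)$ such that, in Example 4.1 with Gaussian $X$ and $m=cd+O(1)$,*

$$\Pr\big(\rho(\mathscr H(\omega,\tau))>1\big)\to1.$$

*Thus $K_\omega$ cannot be replaced in Theorem 3.1 by a smaller constant independent of $c$.*

*Proof.* By (2.7), $\Phi(\theta k,e^{\mathrm i\vartheta(k)})$ tends to $\coth\theta$ as $k\to2$. As $k\to0$ it tends to $4/(9\theta^3)$, because $T\sim4r^3/9$ and $t\sim\theta r$ in that formula. Choose $k_0\in(0,2)$ at which it exceeds $2/\tau$, and put

$$\beta_0=\sqrt{k_0(2-k_0)},\qquad c_\sharp=1-\tfrac12(1-\theta^2)k_0,\qquad a_\sharp=\frac{\theta k_0+\mathrm i\beta_0}{c_\sharp}.$$

For $c=c_\sharp$, the point $a_\sharp$ has $k=k_0$ and $\sigma=\Delta=0$. By (4.1),

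$$\frac\psi{1+\psi}=2k_0\psi(1+\bar\psi)=1-k_0-\mathrm i\beta_0,\qquad z_\sharp:=z(a_\sharp)=e^{\theta k_0-\mathrm i\vartheta(k_0)}.$$

Hence $z_\sharp$ has a neighbourhood $\mathscr V$ on which $z\notin R$, $|z|>1$ and $\tau\Phi_0(z)>2$.

If $\omega>1$, take $c=c_\sharp\in(0,1)$. The circle $\sigma=0$ passes through $0$ and $a_\sharp$, and on it $\Delta=\frac12(1-\theta^2)(k_0-k)$. Thus $a_\sharp\in\partial\Omega$. Since $a_\sharp$ is not real, the derivative of $\Delta$ along the circle does not vanish there. Near $a_\sharp$, the boundary of $\Omega$ is therefore a smooth curve transversal to the circle. Any point $a_*\ne a_\sharp$ of this curve close enough to $a_\sharp$ satisfies the hypotheses of Lemma 4.3, with $z(a_*)\in\mathscr V$.

If $\omega=1$, then $c_\sharp=1$, and we take $c<1$ close to 1. Here $\sigma=c(1-|a-1|^2)/2$, and $\Delta=\sigma\coth\sigma+\sigma-c$ increases with $\sigma$. The set $\{\Delta>0\}$ is thus a disc $|a-1|<r_c$, where $r_c>1$ and $r_c\to1$ as $c\to1$. For $c$ close enough to 1, the point $a_*=1+r_c(a_\sharp-1)$ satisfies the hypotheses of Lemma 4.3, with $z(a_*)\in\mathscr V$.

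In both cases Lemmas 4.3 and 4.1 complete the proof. □

Table 1 lists some values of the threshold. Its two branches meet at $\omega=2/(1+\theta_0)\approx1.229$.

Table 1: The threshold $2/K_\omega=\min\{2\tanh\theta,\ 9\theta^3/2\}$.

| $\omega$ | 1 | 1.1 | 1.2 | 1.25 | 1.5 | 1.8 |
|---|---|---|---|---|---|---|
| $2/K_\omega$ | 1.523 | 1.348 | 1.166 | 0.972 | 0.167 | 0.0062 |

## 5. Conclusion

For the random model (1.3), the NSOR method converges with overwhelming probability under condition (1.4). The condition allows any semidefinite $C$ and does not involve the conditioning of $A$, although the rate constant $\eta$ may depend on $c$. For $1\le\omega<2$, the constant $K_\omega$ is the smallest one valid for all fixed $c<1$; an individual problem may allow a larger step. We have not determined the best constant for $\omega<1$, and the analysis does not cover $m/d\to1$ or correlated entries of $X$.

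## References

[1] Z.D. Bai and Y.Q. Yin, *Limit of the smallest eigenvalue of a large dimensional sample covariance matrix*, Ann. Probab. **21**, 1275-1294 (1993).

[2] Z.-Z. Bai, B.N. Parlett and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102**, 1-38 (2005).

[3] M. Benzi, G.H. Golub and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer. **14**, 1-137 (2005).

[4] Å. Björck and T. Elfving, *Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations*, BIT **19**, 145-163 (1979).

[5] J.H. Bramble, J.E. Pasciak and A.T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal. **34**, 1072-1092 (1997).

[6] C. Chen, B. He, Y. Ye and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program. **155**, 57-79 (2016).

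[7] S. Cipolla and J. Gondzio, *Random multi-block ADMM: an ALM based view for the QP case*, arXiv:2012.09230 (2020).

[8] C. Davis, *The shell of a Hilbert-space operator*, Acta Sci. Math. (Szeged) **29**, 69-86 (1968).

[9] B.K. Driver, B.C. Hall, C.-W. Ho, T. Kemp, Y. Nemish, E.A. Nikitopoulos and F. Parraud, *Matrix random walks and the Lima Bean Law*, arXiv:2510.10712 (2025).

[10] L. Erdős and H.-T. Yau, *A Dynamical Approach to Random Matrix Theory*, American Mathematical Society, Providence (2017).

[11] M. Hong and Z.-Q. Luo, *On the linear convergence of the alternating direction method of multipliers*, Math. Program. **162**, 165-199 (2017).

[12] N. Huang and C.-F. Ma, *A new GSOR method for generalised saddle point problems*, East Asian J. Appl. Math. **6**, 23-41 (2016).

[13] V.A. Marchenko and L.A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Math. USSR-Sb. **1**, 457-483 (1967).

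[14] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math. **62**, 1707-1739 (2009).

[15] M. Rudelson and R. Vershynin, *Hanson-Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. **18**, no. 82 (2013).

[16] R. Sun, Z.-Q. Luo and Y. Ye, *On the efficiency of random permutation for ADMM and coordinate descent*, Math. Oper. Res. **45**, 233-271 (2020).

[17] K. Xu and X. Wang, *AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block*, arXiv:2608.14396 (2026).

[18] J. Zhang and J. Shang, *A class of Uzawa-SOR methods for saddle point problems*, Appl. Math. Comput. **216**, 2163-2168 (2010).

[19] W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comput. **71**, 479-505 (2002).
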